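# Lower Bounds for Perturbation Methods with Arbitrary Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbation method of Kallio and Ruszczyński for saddle points places no limit on the work or knowledge that goes into its perturbed points. We construct problems on which it is slow for all perturbations at once. On separable problems, and without the optional projection of directions on cones, it reduces to the projected gradient method. We prove that there is an absolute constant $a>1/2$ with the following property. For every large $\kappa$ and every $N$, there is a smooth function with condition number at most $\kappa$, on a polyhedral cone of very high dimension, for which the relative error after $k\le N$ projected gradient steps is at least $\exp(-O(k/\kappa^{a}))$ for *every* sequence of nonnegative stepsizes. Hence no rule for choosing such stepsizes attains the accelerated rates, even if it is adaptive, random, or knows the whole problem. The margin $a-1/2$ is very small. For the original stepsize formula, a linear program gives an error of order at least $1/N$ for all perturbations with positive gap and all cones.

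*Key words:* Saddle point, projected gradient method, stepsize, lower bound.

## 1. Introduction

Consider a finite convex-concave function $L$ on $R^n\times R^m$ and the problem of finding its saddle point over a product $X\times Y$ of closed convex sets. Kallio and Ruszczyński [7] proposed to move from $(x^k,y^k)$ along subgradients taken at $(x^k,\eta^k)$ and $(\xi^k,y^k)$, and they proved convergence for a broad class of perturbed points $\xi^k,\eta^k$. These points may be exact solutions of optimization problems, and they determine the stepsize. It is therefore natural to ask whether a sufficiently clever perturbation makes the method as fast as the best first-order methods.

The question is already nontrivial for separable $L$, where the basic form of the method is

$$x^{k+1}=\left[x^k-\tau_k\nabla f(x^k)\right]_X,\qquad k=0,1,\ldots. \tag{1.1}$$

For smooth convex $f$, accelerated methods reach an error of order $N^{-2}$ in $N$ steps. If the condition number is $\kappa$, they need $O(\sqrt\kappa)$ steps to halve the error (Nesterov [10]; for saddle point problems see Chen, Lan and Ouyang [5]). The classical lower bounds [9, 10] match these rates, so they do not prevent (1.1) from attaining them. On unconstrained quadratics it does attain them, with the Chebyshev stepsizes of Young [13].

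Much has been learned recently about stepsizes fixed in advance. The silver schedule of Altschuler and Parrilo [1] needs $O(\kappa^{0.787})$ steps, and Bok and Altschuler [4] extended it to (1.1). Ma and Chen [8] proved that no predetermined schedule reaches the rate $N^{-2}$. The silver exponent is now known to be optimal for such schedules; see [14, Proposition 1], where the lower bound is credited to Jeong and Hong. In these lower bounds the function is built after the schedule is given, and [14] reports that adaptive rules can beat them. Random stepsizes achieve the accelerated rate asymptotically on unconstrained separable functions [2]. Lower bounds are also known for particular adaptive rules, such as Polyak's [6]. None of these results covers arbitrary perturbations, which may use complete knowledge of $f$.

Our main purpose is to reverse the quantifiers. We construct one function on one polyhedral cone on which *all* nonnegative stepsizes fail. There is an absolute constant $a>1/2$ such that, on this problem, (1.1) needs at least order $\kappa^a$ steps to halve the error. Its error after $N$ steps can be kept above a constant multiple of $N^{-1/a}$. The problem depends only on $\kappa$ and $N$, and its dimension is exponential in $N^2$. We know of no earlier lower bound for (1.1) that holds for arbitrary stepsizes and exceeds the classical one by a power of $\kappa$. Our exponent is much weaker than the one for predetermined schedules, and the proof needs the constraint.

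The idea is as follows. Chebyshev stepsizes succeed because a step $\tau\approx1/\lambda$ nearly annihilates the components of curvature $\lambda$, and this exactly pays for the damage done by long steps. A fresh random fluctuation of the curvature, of relative size $\varepsilon$, spoils the annihilation and changes the balance by order $\varepsilon$. A fixed function cannot supply fresh randomness at points already visited. We therefore use the projection to send the iterate to a new ray whenever it overshoots the solution, at a cost of order $\varepsilon^2$ only. Passing an overshoot to a new coordinate is also the mechanism of [8]. Our averaging over curvatures is of the potential-theoretic kind used in [2] and by Wu, Zheng, Cai and Luo [12].

Section 2 recalls the method. The building blocks are constructed in Section 3, and the lower bound is proved in Section 4. Section 5 treats the original stepsize formula with arbitrary cones.

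We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $[\cdot]_X$ for the orthogonal projection on $X$, and $\mathbf E$ for expectation.

## 2. The method

One iteration of the method of [7] has three parts.

**Perturbation.** Select $\xi^k\in X$ and $\eta^k\in Y$, and compute the gap $E_k=L(x^k,\eta^k)-L(\xi^k,y^k)$.

**Direction finding.** Select closed convex cones $C_X^k$ and $C_Y^k$ that contain the feasible directions at $x^k$ and $y^k$. Using subgradients $L_x$ and $L_y$, put

$$d_x^k=\left[-L_x(x^k,\eta^k)\right]_{C_X^k},\qquad d_y^k=\left[L_y(\xi^k,y^k)\right]_{C_Y^k}.$$

**Update.** Put $x^{k+1}=[x^k+\tau_kd_x^k]_X$ and $y^{k+1}=[y^k+\tau_kd_y^k]_Y$, where

$$\tau_k=\frac{\gamma E_k}{\|d_x^k\|^2+\|d_y^k\|^2},\qquad 0<\gamma<2. \tag{2.1}$$

We assume only that $E_k>0$ away from saddle points, as in all the examples of [7]. The perturbed points are otherwise arbitrary.

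The choice $C_X^k=R^n$ is always permitted. If $L(x,y)=f(x)-f(y)$ with differentiable $f$, this choice gives (1.1), and the perturbation acts only through $\tau_k$. In Sections 3 and 4 we allow any $\tau_k\ge0$. The result thus covers every perturbation, every $\gamma$, and every nonnegative replacement for (2.1).

## 3. The building blocks

Let $0<\theta\le1/4$ and $\rho=\sqrt{1-2\theta}$. A *profile* is a function $\varphi\in C^1[0,\infty)\cap C^2(0,\infty)$ with $\varphi(0)=\varphi'(0)=0$ that satisfies the following conditions for $t>0$.

**(B1)** $\ 1/2\le\varphi''(t)\le3/2$.

**(B2)** $\ (1-\theta)t^2/2\le\varphi(t)\le(1+\theta)t^2/2$.

We first show that one smooth convex function can carry unrelated profiles on a chain of rays.

**Lemma 1.** *Let $\mu=\theta/16$ and $\lambda=10/\mu$. For every $N$ there are unit vectors $r_0,\ldots,r_N\in R^{N+1}$, generating a cone $X_0$, with the following property. For any profiles $\varphi_0,\ldots,\varphi_N$ there is a $\mu$-strongly convex function $F:R^{N+1}\to R$ with $\lambda$-Lipschitz gradient, $F(0)=0$ and $\nabla F(0)=0$, such that for all $i<N$, $t\ge0$ and $u\ge0$,*

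$$\left[tr_i-u\nabla F(tr_i)\right]_{X_0}=\begin{cases}\bar t\,r_i&\text{if }\bar t\ge0,\\ \rho|\bar t|\,r_{i+1}&\text{if }\bar t<0,\end{cases}\qquad\text{where }\ \bar t=t-u\varphi_i'(t). \tag{3.1}$$

**Proof.** Let $e_0,\ldots,e_N$ be the standard basis. Put $r_0=e_0$ and $r_i=-\rho r_{i-1}+\sqrt{2\theta}\,e_i$. These vectors form a basis, and $\langle r_i,r_j\rangle=(-\rho)^{|i-j|}$. Define $\nu_i$ by

$$\langle\nu_i,r_j\rangle=\begin{cases}2\theta\rho^{\,i-j}&\text{if }i-j\text{ is positive and odd},\\0&\text{otherwise},\end{cases}$$

and put $g_i=r_i+\nu_i$.

For $j\ge1$ we have $e_j=(r_j+\rho r_{j-1})/\sqrt{2\theta}$, and $\nu_i$ is orthogonal to at least one of $r_j$ and $r_{j-1}$. Hence $0\le\langle\nu_i,e_j\rangle\le\sqrt{2\theta}\,\rho^{i-j}$ for $0\le j\le i$, and $\langle\nu_i,e_j\rangle=0$ for $j>i$. It follows that $\|\nu_i\|^2\le2\theta/(1-\rho^2)=1$. Since $\langle g_i,r_j\rangle<0$ when $i-j$ is odd, we obtain

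$$\|g_i\|^2\le2,\qquad\langle g_i,r_i\rangle=1,\qquad\langle g_i,r_j\rangle\le\rho^2\quad(j\ne i). \tag{3.2}$$

On the union $D$ of the rays we prescribe values $F_0(tr_i)=\varphi_i(t)$ and gradients $G_0(tr_i)=\varphi_i'(t)g_i$.

*The projection.* Let $v=tr_i-uG_0(tr_i)=\bar t\,r_i-u\varphi_i'(t)\nu_i$. A point $w\in X_0$ equals $[v]_{X_0}$ if $\langle w-v,r_j\rangle\ge0$ for all $j$ and $\langle w-v,w\rangle=0$. If $\bar t\ge0$ and $w=\bar t\,r_i$, then $w-v$ is a nonnegative multiple of $\nu_i$, so both conditions hold. If $\bar t<0$ and $w=\rho|\bar t|r_{i+1}$, then

$$w-v=|\bar t|\,(r_i+\rho r_{i+1}+\nu_i)+t\nu_i .$$

The product $\langle r_i+\rho r_{i+1},r_j\rangle$ is $0$ for $j>i$ and $2\theta(-\rho)^{i-j}$ for $j\le i$. Its negative values are exactly cancelled by $\langle\nu_i,r_j\rangle$, so both conditions hold again. Thus (3.1) is true for any $F$ with $\nabla F=G_0$ on $D$.

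*The extension.* Take $x=tr_i$ and $x'=t'r_j$. Put $\Delta=|t-t'|$ if $i=j$, and $\Delta=t+t'$ otherwise. We claim that

$$B:=F_0(x)-F_0(x')-\langle G_0(x'),x-x'\rangle\ge\mu\Delta^2. \tag{3.3}$$

For $i=j$, (B1) gives $B\ge\Delta^2/4$. For $i\ne j$, let $p=\varphi_j'(t')$, so that $p\ge t'/2$. By convexity and (B2),

$$pt'-\varphi_j(t')=\max_{s\ge0}\left[ps-\varphi_j(s)\right]\ge\frac{p^2}{2(1+\theta)}\ge\frac{1-\theta}{2}\,p^2 .$$

Together with (3.2) this yields

$$B\ge\frac{1-\theta}{2}(t^2+p^2)-\rho^2pt\ge\frac\theta2(t^2+p^2)\ge\frac{\theta}{16}\Delta^2,$$

which proves (3.3).

Let $F_1(x)=F_0(x)-\mu\|x\|^2/2$, $G_1(x)=G_0(x)-\mu x$ and $\lambda_1=9/\mu$. We have $\|x-x'\|\le\Delta$ and, by (B1) and (3.2), $\|G_1(x)-G_1(x')\|\le3\Delta$. Therefore

$$F_1(x)-F_1(x')-\langle G_1(x'),x-x'\rangle\ge\frac\mu2\Delta^2\ge\frac{\|G_1(x)-G_1(x')\|^2}{2\lambda_1}. \tag{3.4}$$

This is the known condition for a convex extension with $\lambda_1$-Lipschitz gradient [3, 11]. For completeness, define the closed convex function

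$$H(z)=\sup_{x'\in D}\left[F_1(x')+\langle G_1(x'),z-x'\rangle+\frac{\|G_1(x')\|^2}{2\lambda_1}\right].$$

For $x\in D$ and $z=x-G_1(x)/\lambda_1$, inequality (3.4) says that the supremum is attained at $x'=x$. Hence $G_1(x)\in\partial H(z)$, and the Moreau envelope $\min_z[H(z)+\lambda_1\|z-x\|^2/2]$ has value $F_1(x)$ and gradient $G_1(x)$ at $x$. This envelope is convex with $\lambda_1$-Lipschitz gradient. Adding $\mu\|x\|^2/2$ gives $F$. □

We now choose the profiles at random. Let $b(z)=z^3(3-z)^3$ on $[0,3]$ and $b(z)=0$ elsewhere. This function is $C^2$, and the periodic sum $\sum_{l\in\mathbb Z}b'(z-l)^2$ has a positive minimum. Fix $c_0>0$ such that $c_0\sum_l|b^{(j)}(z-l)|\le1/4$ for all $z$ and $j=0,1,2$. Given a small $\varepsilon>0$ and signs $\sigma_{i,l}\in\{-1,1\}$, put

$$V_i(v)=c_0\varepsilon^2\sum_{l\in\mathbb Z}\sigma_{i,l}\,b(v/\varepsilon-l),\qquad\varphi_i(t)=\frac{t^2}{2}\bigl(1+V_i(\ln t)\bigr).$$

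With $Z_i=V_i+V_i'/2$ we have

$$\varphi_i'(t)=t\bigl(1+Z_i(\ln t)\bigr),\qquad|Z_i|\le\varepsilon/4,\qquad|Z_i'|\le1/4. \tag{3.5}$$

Since $\varphi_i''=1+Z_i+Z_i'$, each $\varphi_i$ is a profile with $\theta=\varepsilon^2/4$.

If $|v-v'|\ge3\varepsilon$, then $Z_i(v)$ and $Z_i(v')$ involve disjoint sets of signs. For independent fair signs there is an absolute constant $\beta\in(0,1)$ such that, for all small $\varepsilon$ and all $v$,

$$\mathbf E Z_i(v)=0,\qquad\mathbf E Z_i(v)^2=c_0^2\varepsilon^2\sum_l\left(\varepsilon b+\tfrac12b'\right)^2\!(v/\varepsilon-l)\ \ge\ \beta^2\varepsilon^2 . \tag{3.6}$$

We assume also that $\varepsilon\le\beta/34$, and we define the positive function

$$\chi(u)=\begin{cases}1-(1+\varepsilon)u&\text{if }0\le u<4\varepsilon,\\[2pt]\sqrt{(1-u)^2+\beta^2\varepsilon^2u^2}-17\varepsilon^2u&\text{if }u\ge4\varepsilon.\end{cases}$$

**Lemma 2.** *For every $N$ there is a finite family $\Omega$ of sign arrays with the following property. Let $u_0,\ldots,u_{N-1}\ge0$ be arbitrary. Draw $\sigma$ uniformly from $\Omega$, start at $r_0$, and apply (3.1) with the steps $u_0,u_1,\ldots$. Then the norm $t_k$ of the $k$th iterate satisfies*

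$$\mathbf E\,t_k^2\ge\prod_{j<k}\chi(u_j)^2,\qquad k=0,\ldots,N. \tag{3.7}$$

**Proof.** Write the $k$th iterate as $t_kr_{i_k}$. While $t_k>0$, put $q_k=1-u_k(1+Z_{i_k}(\ln t_k))$. If $q_k\ge0$, the iterate stays on its ray and $t_{k+1}=q_kt_k\le t_k$. Otherwise it passes to a ray not visited before, and $t_{k+1}=\rho|q_k|t_k$.

We kill the process at the first step with $|q_k|<\varepsilon^2$. Let $\tilde t_k=t_k$ if no earlier step has killed it, and $\tilde t_k=0$ otherwise. It suffices to prove (3.7) for $\tilde t_k$. We say that step $k$ *reads* the signs involved in $Z_{i_k}(\ln t_k)$.

Let $\Omega$ consist of all arrays $(\sigma_{i,l})$, $0\le i\le N$, that are periodic in $l$ with period $P=\lceil2N\varepsilon^{-1}\ln(1/\varepsilon)\rceil+4$. On any one ray, the killed process evaluates $Z_i$ within an interval of length $2N\ln(1/\varepsilon)$. So it never reads two distinct signs of that ray whose indices are congruent modulo $P$, and every newly read sign is a fair coin. Its law is therefore the same as for a fully independent array, which we use from now on.

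We argue by induction on $k$. Call step $k$ *short* if $u_k<4\varepsilon$, and *long* otherwise. A short step does not kill the process or change the ray. By (3.5) and the bound $0\le-\ln(1-w)-w\le w^2$ for $0\le w\le1/2$, it satisfies

$$q_k\ge\chi(u_k),\qquad|\ln q_k+u_k|\le7\varepsilon u_k. \tag{3.8}$$

This settles the induction step when step $k$ is short.

Suppose that step $k$ is long, and write $u=u_k$. Let $s\le k$ be the largest index for which at least one of the following holds:

(i) $s=0$, or step $s-1$ is long;

(ii) $U:=u_s+\cdots+u_{k-1}\ge4\varepsilon$.

The index $s$ is not random. By its maximality, steps $s,\ldots,k-1$ are short and $U<8\varepsilon$.

Condition on the signs read before step $s$, and suppose $\tilde t_s>0$. This determines $i=i_s$ and $\hat v=\ln t_s-U$. Every earlier evaluation of $Z_i$ took place at a point $v\ge\hat v+3\varepsilon$. In case (ii) this holds because $t_j$ does not increase along a ray. In case (i), either there was no earlier evaluation, or step $s-1$ stayed on ray $i$ and had $q_{s-1}\le1-3\varepsilon$. Thus the signs involved in $Z_i(\hat v)$ have not been read, and (3.6) holds conditionally at $\hat v$.

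By (3.8), $|\ln t_k-\hat v|\le56\varepsilon^2$. Hence, by (3.5),

$$|q_k-\hat q|\le14\varepsilon^2u,\qquad\text{where }\ \hat q=1-u-uZ_i(\hat v).$$

If $u<1/2$, then $q_k\ge1/4$ and $\tilde t_{k+1}/\tilde t_k=q_k$. If $u\ge1/2$, then $|q_k|\le2u$, and $\rho\ge1-\varepsilon^2/2$ gives

$$\tilde t_{k+1}/\tilde t_k\ge\rho|q_k|-\varepsilon^2\ge|q_k|-3\varepsilon^2u .$$

In both cases $\tilde t_{k+1}/\tilde t_k\ge|\hat q|-17\varepsilon^2u$.

The conditional mean of $\hat q^2$ is at least $(1-u)^2+\beta^2\varepsilon^2u^2$. By Minkowski's inequality, the conditional mean of $(\tilde t_{k+1}/\tilde t_k)^2$ is therefore at least $\chi(u)^2$. By (3.8) we also have $\tilde t_k\ge\tilde t_s\prod_{j=s}^{k-1}\chi(u_j)$ for every outcome. Consequently,

$$\mathbf E\,\tilde t_{k+1}^2\ge\mathbf E\,\tilde t_s^2\ \prod_{j=s}^{k}\chi(u_j)^2,$$

and the induction hypothesis at $s$ completes the proof. □

## 4. Slow convergence

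Put $\psi=\ln\chi$. The next lemma shows that no single step makes much progress on a suitable mixture of scales.

**Lemma 3.** *One can fix $\varepsilon>0$ and constants $a\in(1/2,1)$, $\omega>1$ and $K_0>0$ so that*

$$\sum_{j=0}^{J}\omega^{aj}\,\psi(u\omega^{-j})\ge-K_0\qquad\text{for all }u\ge0\text{ and all integers }J\ge0. \tag{4.1}$$

**Proof.** Let $I(a)=\int_0^\infty\psi(u)u^{-1-a}\,du$. We first show that $I(1/2)>0$ for small $\varepsilon$.

Put $z=-1+\mathrm i\beta\varepsilon$ and $\psi_0(u)=\ln|1+zu|$. The identity $\int_0^\infty\ln(1+zu)u^{-3/2}du=2\pi\sqrt z$ holds for $z>0$ by integration by parts. It extends analytically to all $z\notin(-\infty,0]$. Taking real parts, we get

$$\int_0^\infty\psi_0(u)u^{-3/2}\,du=\pi\beta\varepsilon+O(\varepsilon^3).$$

For $u<4\varepsilon$ we have $\psi_0(u)-\psi(u)=O(\varepsilon u)$, which contributes $O(\varepsilon^{3/2})$ to the integral. For $u\ge4\varepsilon$ we have $17\varepsilon^2u/|1+zu|\le17\varepsilon/\beta\le1/2$, and so

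$$0\le\psi_0(u)-\psi(u)\le\frac{34\varepsilon^2u}{|1+zu|}.$$

This contributes $O(\varepsilon^2\ln(1/\varepsilon))$. Hence $I(1/2)=\pi\beta\varepsilon+O(\varepsilon^{3/2})$, and we fix $\varepsilon$ so that this is positive.

The function $\psi$ is locally bounded, is $O(u)$ at zero, and is $O(\ln u)$ at infinity. So $I$ is continuous on $(0,1)$, and we fix $a>1/2$ with $I(a)>0$.

The function $\Psi(v)=e^{-av}\psi(e^v)$ has integral $I(a)$ over the real line. It has one jump and an integrable derivative elsewhere, so its total variation is finite. For any grid of spacing $h$, the Riemann sum of $\Psi$ differs from $I(a)$ by at most $h$ times this variation. Fix $h$ so that the difference is at most $I(a)/2$, and put $\omega=e^h$. Then for $u>0$,

$$\sum_{j\in\mathbb Z}\omega^{aj}\psi(u\omega^{-j})=u^a\sum_{j\in\mathbb Z}\Psi(\ln u-jh)\ge\frac{I(a)}{2h}\,u^a. \tag{4.2}$$

It remains to truncate the sum. We have $\chi\le1$ on $[0,4\varepsilon]$ and $\chi(4\varepsilon)<1$, while $\chi$ is convex and unbounded on $[4\varepsilon,\infty)$. So there is $u_*$ such that $\psi\le0$ on $[0,u_*]$ and $\psi\ge0$ on $[u_*,\infty)$.

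If $u\omega^{-J}\ge u_*$, all terms of (4.1) are nonnegative. Otherwise the terms of (4.2) with $j>J$ are nonpositive. Since $\psi(w)\le\ln(1+2w)$, the terms with $j<0$ add up to at most $K_1(1+\ln(1+u))$ for a constant $K_1$. The left side of (4.1) is then at least

$$\frac{I(a)}{2h}\,u^a-K_1\bigl(1+\ln(1+u)\bigr),$$

which is bounded below in $u$. The case $u=0$ is trivial. □

For a pure quadratic the multiplier is $|1-u|$, and the corresponding integral $I(1/2)$ is exactly zero. The small surplus $\pi\beta\varepsilon$ is the whole source of the following bound.

**Theorem 1.** *There are absolute constants $a>1/2$, $K$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every $N$, there exist a dimension $n$, a polyhedral cone $X\subset R^n$, a unit vector $x^0\in X$, and a $(1/\kappa)$-strongly convex function $f:R^n\to R$ with $1$-Lipschitz gradient, $f(0)=0$ and $\nabla f(0)=0$, such that for all $\tau_0,\ldots,\tau_{N-1}\ge0$ the iterates (1.1) satisfy*

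$$\|x^k\|\ge\exp\left(-Kk/\kappa^{a}\right),\qquad k=0,\ldots,N.$$

**Proof.** Take $\varepsilon$, $a$, $\omega$ and $K_0$ from Lemma 3. Take $\mu$, $\lambda$ and $X_0$ from Lemma 1 with $\theta=\varepsilon^2/4$, and take $\Omega$ from Lemma 2. For $\sigma\in\Omega$, let $F_\sigma$ be the function that Lemma 1 assigns to the profiles defined by $\sigma$.

Put $\kappa_0=\lambda/\mu$, and let $J\ge0$ be the largest integer with $\omega^J\le\kappa/\kappa_0$. Define

$$p_j=\frac{\omega^{aj}}{\sum_{l=0}^J\omega^{al}},\qquad w_j=\sqrt{\frac{p_j}{|\Omega|}},\qquad j=0,\ldots,J.$$

The variable $x$ has one block $x_{j,\sigma}\in R^{N+1}$ for each pair $(j,\sigma)$. Let $X$ be the product of the corresponding copies of $X_0$, and put

$$f(x)=\sum_{j=0}^J\sum_{\sigma\in\Omega}\frac{w_j^2}{\lambda\omega^j}\,F_\sigma\!\left(\frac{x_{j,\sigma}}{w_j}\right),\qquad x^0_{j,\sigma}=w_jr_0 .$$

Then $\|x^0\|=1$, the gradient of $f$ is $1$-Lipschitz, and $f$ is strongly convex with modulus $\mu/(\lambda\omega^J)\ge1/\kappa$.

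Fix any stepsizes $\tau_k\ge0$. Iteration (1.1) separates over the blocks. Since $X_0$ is a cone, $x^k_{j,\sigma}/w_j$ follows (3.1) with steps $u_k=\tau_k/(\lambda\omega^j)$. These steps do not depend on $\sigma$, so summing over $\sigma$ computes the expectation in Lemma 2. By that lemma and Jensen's inequality,

$$\|x^k\|^2\ \ge\ \sum_{j=0}^Jp_j\exp\Bigl(2\sum_{l<k}\psi\bigl(\tau_l\lambda^{-1}\omega^{-j}\bigr)\Bigr)\ \ge\ \exp\Bigl(2\sum_{l<k}\sum_{j=0}^Jp_j\,\psi\bigl(\tau_l\lambda^{-1}\omega^{-j}\bigr)\Bigr).$$

By (4.1), each inner sum over $j$ is at least $-K_0\omega^{-aJ}$. Since $\omega^{-J}<\omega\kappa_0/\kappa$, the assertion holds with $K=K_0(\omega\kappa_0)^a$. □

**Corollary 1.** *There are absolute constants $c>0$ and $\delta>0$ with the following property. For every $N\ge1$, there exist a convex $f$ with $1$-Lipschitz gradient, a polyhedral cone $X$, and a point $x^0\in X$ at distance $1$ from the unique minimizer, such that all iterates (1.1) with nonnegative stepsizes satisfy*

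$$\min_{k\le N}f(x^k)-\min_Xf\ \ge\ c\,N^{-2+\delta}.$$

*The same bound holds for the duality gap of the first $N$ iterates of the method of Section 2, applied to $L(x,y)=f(x)-f(y)$ on $X\times X$ from $(x^0,x^0)$ with $C_X^k=R^n$. This is true for all perturbations, and also when (2.1) is replaced by any nonnegative stepsizes.*

**Proof.** Apply Theorem 1 with $\kappa=\max(\kappa_0,N^{1/a})$, and put $\delta=2-1/a$. For $k\le N$,

$$f(x^k)\ge\frac{\|x^k\|^2}{2\kappa}\ge\frac{e^{-2K}}{2\kappa}.$$

The duality gap at $(x^k,y^k)$ equals $f(x^k)+f(y^k)\ge f(x^k)$. □

The problem in Theorem 1 is fixed before the stepsizes are chosen, and the bound holds for every sequence of them. It therefore applies to line searches, to rules with memory, to every realization of a random rule, and to the best sequence for this particular problem. Combined with [4], it places the optimal power of $\kappa$ for (1.1) between $a>1/2$ and $\log_{1+\sqrt2}2\approx0.786$.

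The result has three limitations. The value of $a-1/2$ given by the proof is very small, and we have not tried to estimate it. The bound concerns the iterates themselves, not their averages or the perturbed points. Finally, the proof uses the component $\nu_i$ of the gradient normal to the current ray. It therefore leaves open the unconstrained case, and the case in which free stepsizes are combined with projection of the direction on the tangent cone.

## 5. An example from linear programming

If the stepsize formula (2.1) is kept, all cones can be handled, and a much simpler problem suffices. It is an epigraph version of the classical chain of Nemirovski and Yudin [9].

**Theorem 2.** *For every $N\ge1$ there exist a unit vector $c\in R^{N+2}$, a polyhedron $X\subset R^{N+2}$, a point $x^0\in X$ and a minimizer $x^*$ of $\langle c,\cdot\rangle$ on $X$ with the following property. Apply the method of Section 2, with stepsizes (2.1), to $L(x,y)=\langle c,x\rangle$ on $X\times\{0\}$. For all $\gamma\in(0,2)$, all perturbations with $E_k>0$ and all admissible cones,*

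$$\langle c,x^k-x^*\rangle\ge\frac{\|x^0-x^*\|}{11N}>0,\qquad k=0,\ldots,N.$$

**Proof.** Write $x=(t,w_1,\ldots,w_{N+1})$, and let $\langle c,x\rangle=t$. Put $\ell_i=2N+2-i$ and $\alpha=(2\ell_1)^{-1/2}$, and define

$$X=\{x:\ t\ge0,\ \ t\ge\ell_i+\alpha w_i\ \text{ for }i=1,\ldots,N+1\}.$$

Take $x^0=(\ell_1,0,\ldots,0)$ and $x^*=(0,-\ell_1/\alpha,\ldots,-\ell_{N+1}/\alpha)$. Then

$$\|x^0-x^*\|^2\le\ell_1^2+2(N+1)\ell_1^3\le121N^4 .$$

Since $\ell_{N+2}=N$, it suffices to prove for $k\le N$ that

$$\ell_{k+2}<t_k\le\ell_1,\qquad w_i^k=0\quad\text{for }i\ge k+2. \tag{5.1}$$

This is true for $k=0$. Assume it for some $k<N$.

By Moreau's decomposition, $-c=d_x^k+\nu$, where $\nu\perp d_x^k$ and $\nu$ lies in the polar cone of $C_X^k$. In particular, $\nu$ is normal to $X$ at $x^k$. By (5.1), only constraints with $i\le k+1$ can be active there. Hence the point $(t',w')=x^k+\tau_kd_x^k$ satisfies $w'\le w^k$, and $w_i'=0$ for $i\ge k+2$.

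Moreover, $\langle c,d_x^k\rangle=-\|d_x^k\|^2$, and this is nonzero because $x^k$ is not optimal. Since $d_y^k=0$, formula (2.1) gives $t'=t_k-\gamma E_k$. Here $0<E_k\le t_k$, because $\xi^k\in X$.

The projection on $X$ has the form

$$t_{k+1}=t'+\sum_{i=0}^{N+1}\pi_i,\qquad w_i^{k+1}=w_i'-\alpha\pi_i,$$

where the multipliers $\pi_i\ge0$ vanish on slack constraints and $\pi_0$ belongs to the constraint $t\ge0$. If $t_{k+1}>t_k$, then all constraints are slack, since $w^{k+1}\le w^k$. This would give $t_{k+1}=t'<t_k$, a contradiction. Thus $t_{k+1}\le t_k$, and

$$\pi_{k+2}\le t_{k+1}-t'\le\gamma E_k<2\ell_1=\alpha^{-2}.$$

Constraint $k+2$ now gives $t_{k+1}\ge\ell_{k+2}-\alpha^2\pi_{k+2}>\ell_{k+3}$. The constraints with $i\ge k+3$ are therefore slack, and their variables remain zero. This proves (5.1) for $k+1$. □

For a linear objective, a single step (1.1) of length $\tau$ leaves an error of at most $\|x^0-x^*\|^2/(2\tau)$. The obstruction in Theorem 2 is thus the formula (2.1), and no perturbation or cone removes it. Theorem 1 shows that a polynomial gap to the accelerated methods remains for iteration (1.1) even when that formula is abandoned.
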